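# Scalar Nonlinear Filter of Stochastic Approximation Type under Bounded Sensitivity: Exact Worst-Case Rate and Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic approximation type filter estimates the state of a nonlinear system by one prediction and one small correction per observation. Its convergence theory restricts each transition map separately. We determine what remains, for scalar systems, if only the compositions of the maps are uniformly Lipschitz. Suppose that the maps are uniformly $C^k$ with $1<k\le3$, the sensor slopes lie between positive constants, the noise is i.i.d. and centered with finite variance, and the disturbances are small. Then the gain $c/n$, with $c$ large, gives mean square error $O(n^{-2(k-1)/(k+1)})$. For each $1<k<3$ we construct one time-invariant system, with a linear sensor and Gaussian noise, on which no deterministic nonincreasing positive gain gives a smaller order. Thus three derivatives are exactly what guarantees the usual rate $1/n$, and two guarantee only $n^{-2/3}$. A pathwise lower bound also holds with randomly varying truncations and with Kesten's acceleration. Without uniform smoothness, convergence itself can fail.

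**Keywords.** Nonlinear filter; Stochastic approximation; Randomly varying truncation; Rate of convergence; Lower bound

## 1 Introduction

In recursive state estimation, the last estimate is carried forward by the dynamics and then corrected by the new observation. The simplest such scheme multiplies the residual by a decreasing gain. It goes back to Pearson [11] and Wolverton [16], and was studied further by Fujita and Fukao [5] and Uosaki [15]. Yonemochi, Hatanaka, Uosaki and Chen [17] combined it with the randomly varying truncations of Chen and Zhu [2] and with Kesten's acceleration [8].

The theorem of [17] requires each transition map to be nearly a translation. For independent noise, arguments of Dvoretzky's type [4] also handle nonexpansive maps. Contraction analysis [12], [13] allows a change of metric, and bounds the effect of noise when there is a fixed rate of contraction in that metric. A natural wider class consists of the systems of *bounded sensitivity*, which never amplify a perturbation by more than a constant factor. Expansion and contraction may then cancel over many steps.

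This paper finds the exact worst-case order of the error in this class. It depends on the smoothness $k$ of the transition maps through

$$\rho=\frac{k-1}{k+1},\qquad 1\le k\le3 .$$

Section 3 proves that, for $k>1$ and under regularity conditions on the sensor, noise, gain and disturbance, the error has order at most $a_n^\rho$, where $a_n$ is the gain. Section 4 constructs, for $k<3$, a system on which this order is attained along a subsequence. Section 5 shows that neither a monotone gain tuned to that system nor Kesten's acceleration removes the loss. We know of no earlier determination of these exponents.

Two ideas come from elsewhere. The upper bound uses a projective distortion estimate of the kind found in the theory of circle diffeomorphisms [6], [9]. The example uses the fact that diffusion changes the transport caused by a traveling wave, which is known from stochastic Stokes drift [7] and Brownian ratchets [14].

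## 2 Filter of Stochastic Approximation Type

The scalar system and its observations are

$$x_{n+1}=g_n(x_n)+v_n,\tag{1}$$

$$y_n=f_n(x_n)+w_n.\tag{2}$$

The functions $g_n,f_n$ are known. The initial state $x_1$ and the disturbances $v_n$ are deterministic and unknown. Starting from a fixed number $\hat x_1$, the filter is

$$\hat x_{n+1}=g_n(\hat x_n)+a_n\big(y_{n+1}-f_{n+1}(g_n(\hat x_n))\big).\tag{3}$$

Write $g_{s,t}=g_{t-1}\circ\dots\circ g_s$, with $g_{s,s}$ the identity. Let $\tilde x_{n+1}$ be the right side of (3), and let $0<K_0<K_1<\cdots$ tend to infinity. The filter with randomly varying truncations [17] is

$$\hat x_{n+1}=\begin{cases}\tilde x_{n+1}&\text{if }|\tilde x_{n+1}-g_{1,n+1}(\hat x_1)|\le K_{J_n},\\ g_{1,n+1}(\hat x_1)&\text{otherwise,}\end{cases}\tag{4}$$

where $J_n$ counts the earlier truncations. For either filter, put $\Delta_n=\hat x_n-x_n$ and $\mathcal F_n=\sigma(w_1,\dots,w_n)$.

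The assumption on the dynamics in [17] is the following.

**A3.** $|g_n(x)-g_n(x')-(x-x')|\le\gamma_n|x-x'|$, where $\gamma_n=o(a_n)$ and $\sum\gamma_n<\infty$.

It makes every $g_{s,t}$ Lipschitz with constant $\prod(1+\gamma_n)$. This consequence is what keeps the reference point in (4) near the state, and it is the part of A3 that we retain.

## 3 Nonlinear Filter under Bounded Sensitivity

Let $1<k\le3$. We use the following Conditions.

**B1.** There are constants $0<c_1\le c_2$ such that all difference quotients of all $f_n$ lie in $[c_1,c_2]$.

**B2.** The $g_n$ are continuously differentiable, and $|g_{s,t}'(x)|\le\Lambda$ for all $s\le t$ and all $x$.

**B3.** With $l=\lceil k\rceil-1$, the derivatives $g_n^{(l)}$ are Hölder continuous of order $k-l$, with a constant independent of $n$.

**B4.** The gains are deterministic, positive and nonincreasing, $\sum a_n^2<\infty$, and

$$\lambda:=\limsup_{n\to\infty}\Big(\frac1{a_{n+1}}-\frac1{a_n}\Big)<\frac{c_1}{\rho\Lambda}.$$

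**B5.** $|v_n|=O(a_n^{1+\rho})$ and $\sum|v_n|<\infty$.

**B6.** The $w_n$ are i.i.d. with mean zero and variance $0<\sigma^2<\infty$.

**Theorem 1.** Assume B1–B6.

(a) For the filter (3), $\Delta_n\to0$ with probability one, and $E\Delta_n^2=O(a_n^{2\rho})$.

(b) For the filter (4), with probability one the truncations are finite in number and $\Delta_n\to0$. Moreover, $a_n^{-\rho}\Delta_n$ is bounded in probability. $\diamond$

**Remark.** Condition B4 holds for $a_n=cn^{-\alpha}$ with $1/2<\alpha<1$, and for $a_n=c/n$ with $c>\rho\Lambda/c_1$. For $k=3$ the bound is $O(a_n)$, the classical order for a constant state [3]. The maps $g_n$ need not be monotone. Condition B2 covers, for instance, the lift of any circle diffeomorphism that is $C^1$ conjugate to a rotation. Our conditions on the sensor and the noise are stronger than those of [17], which does not seek a rate. $\diamond$

The proof rests on four lemmas. Put $\kappa=c_1/\Lambda$, and fix $\lambda'>\lambda$ and $\kappa'$ with $\rho\lambda'<\kappa'<\kappa$. We consider times $n\ge n_0$, where $n_0$ is so large that

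$$a_n\le\min(1,1/c_2),\qquad a_n/a_{n+1}\le e^{\lambda'a_n}.\tag{5}$$

All the maps are Lipschitz, so $E\Delta_{n_0}^2<\infty$. Constants $C$ may change from line to line. With

$$R_n(x)=x-a_n\big(f_{n+1}(x)-f_{n+1}(x_{n+1})\big),$$

the filter (3) reads $\hat x_{n+1}=R_n(g_n(\hat x_n))+a_nw_{n+1}$. Define

$$\mu_n(x)=\sup_{t\ge n}|g_{n,t}'(x)|\in[1,\Lambda],\qquad \phi_n(x)=\int_{x_n}^x\mu_n(z)\,dz,\qquad d_n=|\phi_n(\hat x_n)|.$$

Then $|\Delta_n|\le d_n\le\Lambda|\Delta_n|$.

**Lemma 1.** For all $x$,

$$|\phi_{n+1}(g_n(x))|\le|\phi_n(x)|+\Lambda|v_n|.\tag{6}$$

If the difference quotients of a function $u$ lie in $[1,\Lambda]$, then

$$u(R_n(x))-u(x_{n+1})=\theta\,\big(u(x)-u(x_{n+1})\big)\quad\text{for some }\theta\in[0,1-\kappa a_n].\tag{7}$$

$\diamond$

*Proof.* The chain rule gives $\mu_{n+1}(g_n(x))|g_n'(x)|\le\mu_n(x)$. Integrating from $x_n$ and using $|g_n(x_n)-x_{n+1}|=|v_n|$ gives (6), for every $n\ge1$. By B1 and (5), $R_n$ moves $x$ toward $x_{n+1}$ by at least $c_1a_n|x-x_{n+1}|$, without passing it. This gives (7). $\diamond$

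The function $\phi_n$ is only Lipschitz, so centered noise of size $a_n$ can change its mean by order $a_n$. The next lemma smooths it.

**Lemma 2.** Let $1<k\le2$ and $r_n=a_n^{1-\rho}$. There are functions $u_n$ with $|u_n-\phi_n|\le r_n$ such that, for the filter (3), $\xi_n=u_n(\hat x_n)$ satisfies

$$\begin{aligned}|E[\xi_{n+1}|\mathcal F_n]|&\le(1-\kappa a_n)\max(|\xi_n|,3r_n)+Ca_n^{1+\rho},\\ \operatorname{Var}[\xi_{n+1}|\mathcal F_n]&\le Ca_n^2.\end{aligned}\tag{8}$$

$\diamond$

*Proof.* Note that

$$r_n^k=a_n^2/r_n=a_n^{1+\rho},\qquad 0\le r_n-r_{n+1}\le Ca_nr_n\le Ca_n^{1+\rho}.\tag{9}$$

Let $H_n=\phi_n^{-1}$, let $U$ be uniform on $[-1,1]$, and set

$$\bar H_n(z)=EH_n(z+r_nU),\qquad u_n=\bar H_n^{-1}.$$

We have $H_n(z-r_n)\le\bar H_n(z)\le H_n(z+r_n)$ and $\bar H_n'(z)=(H_n(z+r_n)-H_n(z-r_n))/(2r_n)$. Hence $|u_n-\phi_n|\le r_n$, $1\le u_n'\le\Lambda$, and $u_n'$ is Lipschitz with constant $C/r_n$.

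Expanding $g_n$ at $\bar H_n(z)$, we obtain from B3

$$g_n(\bar H_n(z))=E\,g_n(H_n(z+r_nU))+O(r_n^k).$$

By (6), for every $z$,

$$H_{n+1}(-|z|)-\Lambda|v_n|\le g_n(H_n(z))\le H_{n+1}(|z|)+\Lambda|v_n|.$$

If $|z|\ge r_n$, then $|z+r_nU|$ has the law of $|z|+r_nU$. With (9) and B5, this yields

$$\bar H_{n+1}(-|z|)-Ca_n^{1+\rho}\le g_n(\bar H_n(z))\le\bar H_{n+1}(|z|)+Ca_n^{1+\rho}.$$

Therefore

$$|u_{n+1}(g_n(x))|\le\max(|u_n(x)|,3r_n)+Ca_n^{1+\rho}$$

when $|u_n(x)|\ge r_n$. When $|u_n(x)|<r_n$, the same inequality follows directly from (6).

Now apply (7) to $u_{n+1}$, using $|u_{n+1}(x_{n+1})|\le r_n$. It shows that $|u_{n+1}(R_n(g_n(\hat x_n)))|$ obeys the first bound in (8). Adding $a_nw_{n+1}$ to the argument changes the conditional mean by at most $Ca_n^2/r_{n+1}\le Ca_n^{1+\rho}$. It creates conditional variance at most $\Lambda^2\sigma^2a_n^2$. $\diamond$

For $k>2$ we use cancellation over many steps.

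**Lemma 3.** Let $2<k\le3$. There is $C_1$ such that

$$|g_{s,t}''(x)|\le L_m:=C_1m^{1/(k-1)}\qquad\text{whenever }0\le t-s\le m.$$

$\diamond$

*Proof.* Since $g_n'$ is bounded and $g_n''$ is Hölder continuous, the $g_n''$ are uniformly bounded. Fix $x$ and put

$$p_n=g_{s,n}(x),\qquad G_n(z)=g_n(p_n+z)-p_{n+1},\qquad \alpha_n=G_n'(0).$$

Call step $n$ critical if $|\alpha_n|<1/(2\Lambda)$.

Suppose first that no step is critical, and put $\beta_n=G_n''(0)/(2\alpha_n)$. There is a uniform $z_*>0$ such that, for $0<|z|\le z_*$,

$$G_n(z)=\alpha_nz\big(1+\beta_nz+O(|z|^{k-1})\big),$$

with the bracket at least $1/2$. Since $k\le3$, it follows that

$$\frac{\alpha_n}{G_n(z)}=\frac1z-\beta_n+O(|z|^{k-2}).$$

Take $0<|z_s|\le z_*/\Lambda$, and let $z_{n+1}=G_n(z_n)$ and $\pi_n=g_{s,n}'(x)$. By B2, $|z_n|\le\Lambda|z_s|$ and $|\pi_n|\le\Lambda$. Evaluate the last identity at $z_n$, multiply by $\pi_n$, and sum:

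$$\frac{\pi_t}{z_t}=\frac1{z_s}-\sum_{n=s}^{t-1}\pi_n\beta_n+O(m|z_s|^{k-2}).$$

The left side has the sign of $z_s$. The two choices $z_s=\pm(z_*/\Lambda)m^{-1/(k-1)}$ therefore give $|\sum\pi_n\beta_n|\le Cm^{1/(k-1)}$. This settles the first case, because $g_{s,t}''(x)=2\pi_t\sum\pi_n\beta_n$.

If there are $q$ critical steps, write $g_{s,t}$ as a composition of $2q+1$ factors: those steps and the $q+1$ stretches, possibly empty, that they separate. Along the orbit, a consecutive group of factors containing $q'$ critical steps has derivative at most $\Lambda2^{-q'}$ in absolute value. The chain rule expresses $g_{s,t}''(x)$ as a sum with one term per factor. That term is the second derivative of the factor, times the squared derivative of the preceding group, times the derivative of the following group. Hence $|g_{s,t}''(x)|\le C(2q+1)2^{-q}m^{1/(k-1)}$. $\diamond$

Write $\|X\|_s=E[X^2|\mathcal F_s]^{1/2}$.

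**Lemma 4.** Let $2<k\le3$. There are $\eta,C_0>0$ with the following property. Let $a\le1$, let $m\le\eta a^{-2\rho}$ be a power of two, and suppose that $a/2\le a_n\le a$ for $s\le n<s+m$. Then the filter (3) satisfies

$$\|d_{s+m}\|_s\le e^{-\kappa'T}d_s+C_0a\sqrt m,\qquad T=\sum_{n=s}^{s+m-1}a_n.\tag{10}$$

$\diamond$

*Proof.* Put $\varepsilon_m=a\sqrt m\,L_m=C_1am^{1/(2\rho)}$. For small $\eta$,

$$\varepsilon_m\le C_1\eta^{1/(2\rho)}\le1,\qquad ma\le\eta\le1,\qquad e^{-\kappa T}\ge\tfrac12.$$

We first prove (10), with $\kappa$ in place of $\kappa'$, when $m=1$ or $maL_md_s\le1$. The case $m=1$ follows from Lemma 1.

In the other case, define the noise-free filter by $\bar x_s=\hat x_s$ and $\bar x_{n+1}=R_n(g_n(\bar x_n))$. Over these $m$ steps, $\sum|v_n|\le Cma^{1+\rho}\le Ca\sqrt m$. So Lemma 1 gives

$$|\phi_{s+m}(\bar x_{s+m})|\le e^{-\kappa T}d_s+Ca\sqrt m,\qquad |g_n(\bar x_n)-x_{n+1}|\le d_s+Ca\sqrt m.\tag{11}$$

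Fix $s<t\le s+m$. Put $\hat p_n=g_n(\hat x_n)$, $\bar p_n=g_n(\bar x_n)$, $F_n=g_{n+1,t}$ and $\Psi_n=F_n\circ R_n-F_n$. Telescoping gives

$$\hat x_t-\bar x_t=\sum_{n=s}^{t-1}\big[F_n(R_n(\hat p_n)+a_nw_{n+1})-F_n(R_n(\hat p_n))\big]+\sum_{n=s}^{t-1}\big[\Psi_n(\hat p_n)-\Psi_n(\bar p_n)\big].$$

Split the first sum into a martingale and its conditional means. By B2 and Lemma 3, its norm is at most $\Lambda\sigma a\sqrt m+mL_m\sigma^2a^2\le Ca\sqrt m$. In the second sum, by (11) and $maL_md_s\le1$,

$$|\Psi_n(\hat p_n)-\Psi_n(\bar p_n)|\le\big(\Lambda c_2a+L_m|R_n(\bar p_n)-\bar p_n|\big)|\hat p_n-\bar p_n|\le\frac Cm|\hat x_n-\bar x_n|.$$

Gronwall's inequality yields $\|\hat x_{s+m}-\bar x_{s+m}\|_s\le Ca\sqrt m$. With (11), this proves the preliminary claim, with $C_0$ independent of small $\eta$.

Next define $\kappa_1=\kappa$ and $\kappa_m=\kappa_{m/2}-4C_0\varepsilon_m$. Over powers of two the $\varepsilon_m$ form a geometric sequence, so $\kappa_m\ge\kappa'$ if $\eta$ is small. We prove (10) with $\kappa_m$, for every value of $d_s$, by induction on $m$. Only the case $m>1$, $maL_md_s>1$ remains. The induction hypothesis for the two halves and Minkowski's inequality give

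$$\|d_{s+m}\|_s\le e^{-\kappa_{m/2}T}d_s+2C_0a\sqrt m.$$

In this case $a\sqrt m\le\varepsilon_m\,ma\,d_s\le2\varepsilon_mTd_s$. Since $e^{-\kappa_{m/2}T}+2C_0\varepsilon_mT\le e^{-\kappa_mT}$, the induction is complete. $\diamond$

**Proof of Theorem 1.** *Rate for $k\le2$.* For $\theta\ge0$, the function $P_\theta(z)=(|z|-\theta)_+^2$ has a 2-Lipschitz derivative. Hence

$$EP_\theta(X)\le P_\theta(EX)+\operatorname{Var}X.\tag{12}$$

Let $V_n=(|\xi_n|-3r_n)_+$. By (8), (9) and (12),

$$E[V_{n+1}^2|\mathcal F_n]\le\big((1-\kappa a_n)V_n+Ca_n^{1+\rho}\big)^2+Ca_n^2\le e^{-2\kappa'a_n}V_n^2+Ca_n^{1+2\rho}.$$

By (5), $Q_n=a_n^{-2\rho}EV_n^2$ satisfies $Q_{n+1}\le e^{-2(\kappa'-\rho\lambda')a_n}Q_n+Ca_n$, so it is bounded. The rate follows from $|\Delta_n|\le V_n+4r_n$ and $r_n\le a_n^\rho$.

*Rate for $k>2$.* Start at a large time $s_0$. Let $s_{i+1}-s_i$ be the largest power of two not exceeding $\eta a_{s_i}^{-2\rho}$, and let $T_i$ be the sum of the gains over $[s_i,s_{i+1})$. For small $\eta$, (5) shows that the gains vary there by a factor of at most two. By Lemma 4 and (5), $Q_i=a_{s_i}^{-\rho}(Ed_{s_i}^2)^{1/2}$ satisfies

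$$Q_{i+1}\le e^{-(\kappa'-\rho\lambda')T_i}Q_i+CT_i,$$

so it is bounded. For $s_i<n<s_{i+1}$, apply Lemma 4 along the binary expansion of $n-s_i$. The additive terms sum to at most $Ca_{s_i}^{1-\rho}\le Ca_{s_i}^\rho$.

*Convergence with probability one.* The Conditions for $k>2$ imply those for $k=2$, so we may assume $k\le2$. Fix $\theta>0$. For large $n$, the first bound in (8) is at most $\max(|\xi_n|,\theta)$. By (12),

$$P_\theta(\xi_n)+C\sum_{i\ge n}a_i^2\tag{13}$$

is then a nonnegative supermartingale. It converges with probability one, and its limit is zero because $\xi_n\to0$ in mean square. Since $\theta$ is arbitrary, (a) follows.

*Truncations.* By (6), $|g_{1,s}(\hat x_1)-x_s|\le D:=\Lambda(|\Delta_1|+\sum|v_n|)$. For each $s$, consider the copy of (3) started at time $s$ from $g_{1,s}(\hat x_1)$. By the maximal inequality for (13), the probability that its error ever exceeds $K$ tends to zero as $K\to\infty$, uniformly in large $s$.

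The $j$th truncation occurs at a time $s\ge j$ and starts such a copy, driven by noise independent of the past. A further truncation requires its error to exceed $K_j-D$. So the probability of more than $j$ truncations tends to zero. Thus (4) eventually coincides with one of countably many copies of (3), and (a) applies to each. Finitely many copies account for probability arbitrarily close to one, which proves (b). $\diamond$

## 4 An Example with Slow Convergence

We now consider a time-invariant system with a linear sensor and no disturbance:

$$x_{n+1}=g(x_n),\qquad x_1=1,\qquad y_n=x_n+w_n.\tag{14}$$

The function $g$ is chosen before the gains.

**Theorem 2.** Fix $1\le k<3$, $0<\varepsilon<1/2$, $0<c_*\le1$, and a noise law satisfying B6. There are $c>0$ and a $C^\infty$ function $g$ with the following properties. Every iterate of $g$ has derivative in $[1-\varepsilon,1+\varepsilon]$. If $k>1$, then $g$ satisfies B3. For the system (14) and every $\hat x_1$:

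(a) Let the gains be positive and nonincreasing, with $a_n$ measurable with respect to $\mathcal F_n$. For both filters (3) and (4),

$$\limsup_{n\to\infty}\frac{|\Delta_n|}{\max(a_n,1/n)^\rho}\ge c$$

almost surely on the event $\{\sum a_n^2<\infty,\ \limsup na_n>c_*\}$.

(b) Let the gains be deterministic and nonincreasing, with $a_n\to0$ and $\limsup na_n>c_*$. For the filter (3),

$$\limsup_{n\to\infty}\frac{E|\Delta_n|}{\max(a_n,1/n)^\rho}\ge c.$$

$\diamond$

**Remark.** For $k=1$ we have $\rho=0$, and the error does not tend to zero. So A3 cannot be replaced by B2 alone in the theorem of [17], however close $\Lambda$ is to one. $\diamond$

**Construction.** Choose a smooth $\chi:\mathbb R\to[0,1]$, supported inside $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. The constants $\delta\le1/16$, $\eta\le1$, $B\ge1$ and $j_0$ will be fixed in this order. For integers $j_0\le j<i$, put

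$$M=2^j,\qquad r=BM^{\rho-1},\qquad \nu=\frac\eta BM^{-1-\rho}.$$

We take $j_0\ge4$ so large that $r\le1$ always. Since $k(1-\rho)=1+\rho$ and $\rho<1/2$,

$$\nu r=\eta M^{-2},\qquad \nu\le\eta r,\qquad \nu\le r^k,\qquad r/M\le r^k.\tag{15}$$

The *segment* $(i,j)$ consists of the integers $n=2^i+M+q$ with $0\le q<M$. Distinct segments are disjoint. On this segment define

$$\psi_n(z)=\delta r\,\chi(z)\,\chi\Big(\frac qM-\frac12\Big)\sin\frac{z+\nu q}{r}.$$

Put $\psi_n=0$ for all other integers. The formula remains valid at $q=M$, where it gives zero. Finally, set

$$\Phi(n+z)=n+z+\psi_n(z)\quad(|z|\le\tfrac12),\qquad g(x)=\Phi(\Phi^{-1}(x)+1).$$

Thus $x_n=\Phi(n)$. Write $b(x)=g(x)-x-1$.

The displacement $b$ is a traveling wave, and its effect cancels along every exact orbit. Its average over a wavelength, however, is positive. The noise spreads the estimate over many wavelengths, so the estimate drifts at this average speed.

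**Lemma 5.** For small $\delta$, the function $g$ has the smoothness and the derivative bounds stated in Theorem 2. $\diamond$

*Proof.* We have $|\psi_n'|\le C\delta$, with $C$ depending only on $\chi$. Fix $\delta$ so that $|\Phi'-1|\le\varepsilon/3$. The derivative of the $m$th iterate of $g$ at $\Phi(z)$ is $\Phi'(z+m)/\Phi'(z)$, which lies in $[1-\varepsilon,1+\varepsilon]$.

On the cell $[n-\frac12,n+\frac12]$,

$$b(n+z+\psi_n(z))=\psi_{n+1}(z)-\psi_n(z).\tag{16}$$

For $n$ in a segment, the $l$th derivative of the right side is $O((\nu+r/M)r^{-l})$. For $l\ge1$, the $l$th derivative of the inverse of $z+\psi_n(z)$ is $O(r^{1-l})$. By (15), $|b^{(l)}|\le C_lr^{k-l}$ on the cell. If $k>1$ and $l=\lceil k\rceil-1$, then within the cell

$$|b^{(l)}(x)-b^{(l)}(x')|\le C\min\big(r^{k-l},\,r^{k-l-1}|x-x'|\big)\le C|x-x'|^{k-l}.$$

The function $b$ vanishes on all other cells and near the ends of every cell. So B3 holds on the whole line. $\diamond$

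For the segment $(i,j)$, let $s$ and $t$ be the times with $q=M/4$ and $q=3M/4$. Call the segment *matched* if

$$c_*/8\le Ma_n\le c_*\tag{17}$$

for all $s\le n\le t$.

**Lemma 6.** The constants $\eta$ and $B$ can be chosen so that the following holds, with constants $C,c'>0$, for all gains as in Theorem 2(a). For each segment there is a random variable $N_{ij}$ with $EN_{ij}^2\le C/M$. If the segment is matched and no truncation occurs between $s$ and $t$, then

$$|\Delta_s|+|\Delta_t|+\frac CM\sum_{n=s}^{t-1}|\Delta_n|\ge c'M^{-\rho}-Cr-|N_{ij}|.\tag{18}$$

$\diamond$

*Proof.* Implied constants in this proof may depend on $\delta,\sigma,c_*$, but not on $\eta$ or $B$. Define a smooth $2\pi$-periodic function $W$ by

$$W(z+\delta\sin z)=\delta\cos z.$$

Its mean over a period is

$$\frac1{2\pi}\int_0^{2\pi}\delta\cos z\,(1+\delta\cos z)\,dz=\frac{\delta^2}2.$$

Hence there is a smooth periodic $\Gamma$ with $\Gamma''=\delta^2/2-W$. We use it as a perturbed test function [10]. Put

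$$Y_n=\hat x_n-n,\qquad \Theta_n=(Y_n+\nu q)/r,$$

and note that $|Y_n-\Delta_n|\le\delta r$. We claim that, for $s\le n<t$,

$$b(\hat x_n)=\nu W(\Theta_n)+O\big(\eta\nu+|\Delta_n|/M\big).\tag{19}$$

If $|Y_n|\le1/8$, the cutoffs in (16) equal one, and Taylor's formula gives (19) with error $O(\nu^2/r)=O(\eta\nu)$. Otherwise $|\Delta_n|\ge1/16$, so $\nu=O(|\Delta_n|/M)$, and it suffices to bound $b(\hat x_n)$. If $\hat x_n$ lies in a cell of the same segment, then $|b(\hat x_n)|\le C(\nu+r/M)\le C/M$. If it does not, then $|\Delta_n|\ge M/8$, while $|b|\le1$ everywhere. This proves (19).

Suppose that (17) holds and the step is not truncated. Since $|g(\hat x_n)-x_{n+1}|\le2|\Delta_n|$,

$$Y_{n+1}-Y_n=\nu W(\Theta_n)+a_nw_{n+1}+O\big(\eta\nu+|\Delta_n|/M\big).\tag{20}$$

Consequently,

$$\Theta_{n+1}=\Theta_n+a_nw_{n+1}/r+O\big((\nu+|\Delta_n|/M)/r\big).$$

Let $\zeta_{n+1}$ be $\Gamma(\Theta_n+a_nw_{n+1}/r)$ minus its conditional mean given $\mathcal F_n$. Since $a_n/r\le1/B$, Taylor's formula shows that this mean is

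$$\Gamma(\Theta_n)+\frac{\sigma^2a_n^2}{2r^2}\big(\Gamma''(\Theta_n)+O(\omega_B)\big),\qquad \omega_B=E\big[w_1^2\min(1,|w_1|/B)\big].$$

Put $\ell_n=2\nu r^2/(\sigma^2a_n^2)$. By (15) and (17), $\ell_n\le C\eta r$. Therefore

$$\ell_n\big(\Gamma(\Theta_{n+1})-\Gamma(\Theta_n)\big)=\nu\Gamma''(\Theta_n)+\ell_n\zeta_{n+1}+O\big((\eta+\omega_B)\nu+|\Delta_n|/M\big).\tag{21}$$

Add (20) and (21), and use $W+\Gamma''=\delta^2/2$. Since $\omega_B\to0$ as $B\to\infty$, we can fix $\eta$ small and $B$ large so that

$$Y_{n+1}-Y_n+\ell_n\big(\Gamma(\Theta_{n+1})-\Gamma(\Theta_n)\big)\ge\frac{\delta^2\nu}4+a_nw_{n+1}+\ell_n\zeta_{n+1}-\frac CM|\Delta_n|.\tag{22}$$

Let $N_{ij}$ be the sum of $a_nw_{n+1}+\ell_n\zeta_{n+1}$ over those $n\in[s,t)$ for which (17) holds. Its terms are martingale differences with variances $O(M^{-2})$, so $EN_{ij}^2\le C/M$.

Now sum (22) over $s\le n<t$. The sequence $\ell_n$ is monotone and $\Gamma$ is bounded, so summation by parts bounds the total of the $\Gamma$ terms by $Cr$. There are $M/2$ steps, and we obtain (18) with $c'=\delta^2\eta/(8B)$. $\diamond$

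**Proof of Theorem 2.** We first find matched segments for any nonincreasing sequence with $a_n\to0$ and $\limsup na_n>c_*$. Put $A_i=2^ia_{2^i}$. Then $A_i>c_*/2$ infinitely often. Moreover, infinitely many $i$ satisfy both

$$A_{i+1}>c_*/2\qquad\text{and}\qquad A_i\le2A_{i+1}.$$

Otherwise, for all $i$ beyond some $i_0$, the first inequality would imply $A_i>2A_{i+1}$. Iterating backward from arbitrarily large $i$ would make $A_{i_0}$ infinite.

For such an $i$, put $a=a_{2^{i+1}}$. Then $a\le a_n\le4a$ on $[2^i,2^{i+1}]$, and $2^{i-1}a>c_*/8$. Choose $j<i$ with $c_*/8<2^ja\le c_*/4$. Since $a_n\to0$, we have $j\to\infty$ along these $i$. So for large $i$ the segment $(i,j)$ exists and is matched. On $[s,t]$,

$$1/M\ge\max(a_n,1/n).\tag{23}$$

For (b), take expectations in (18). Both $r$ and $E|N_{ij}|$ are $o(M^{-\rho})$, because $\rho<1/2$. Hence $\max_{s\le n\le t}E|\Delta_n|\ge cM^{-\rho}$ for a fixed $c>0$ and all these large $i$. With (23), this proves (b).

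For (a), choose $\rho<\rho'<1/2$. Chebyshev's inequality gives $\Pr\{|N_{ij}|>M^{-\rho'}\}\le C2^{-j(1-2\rho')}$, which is summable over the pairs with $i/3\le j<i$. By the Borel–Cantelli lemma, $|N_{ij}|\le M^{-\rho'}$ for all but finitely many such pairs.

Work on the event in (a). Monotonicity and $\sum a_n^2<\infty$ give $na_n^2\to0$. So the matched segments found above eventually have $j\ge i/3$. Also $a_nw_{n+1}\to0$ almost surely on this event, by the martingale convergence theorem.

If $\Delta_n$ is unbounded, there is nothing to prove. If it is bounded, then so is $\tilde x_{n+1}-g_{1,n+1}(\hat x_1)$, and (4) has only finitely many truncations. Thus (18) applies to infinitely many segments and gives $\max_{s\le n\le t}|\Delta_n|\ge cM^{-\rho}$. With (23), this proves (a). $\diamond$

## 5 Limits of Acceleration Techniques

The designer of the filter knows $g$ and may tune the gain to it. This does not improve the order.

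**Corollary 1.** Let $1<k<3$, let the noise be Gaussian, and take $g$ from Theorem 2 with $c_*=\rho/10$. For every deterministic positive nonincreasing gain sequence, the filter (3) applied to (14) satisfies

$$\limsup_{n\to\infty}n^{2\rho}E\Delta_n^2>0.$$

The gain $a_n=1/n$ attains $E\Delta_n^2=O(n^{-2\rho})$. $\diamond$

*Proof.* The last statement follows from Theorem 1. If $a_n\not\to0$, use $E\Delta_{n+1}^2\ge\sigma^2a_n^2$. If $a_n\to0$ and $\limsup na_n>c_*$, use Theorem 2(b).

In the remaining case, $a_n\le\rho/(5n)$ for large $n$. Put $Z_n=\Phi^{-1}(\hat x_n)-n$, so that $|Z_n|\le2|\Delta_n|$. Prediction leaves this coordinate unchanged, and $R_n$ changes it by at most $2a_n|Z_n|$. By construction, $|(\Phi^{-1})''(x)|\le C(1+|x|)^{1-\rho}$. So the noise changes its conditional mean by at most $Ca_n^2(n+|Z_n|)^{1-\rho}$. Hence, for $n\ge n_1$ with $n_1$ large,

$$E\big[|Z_{n+1}|\,\big|\,\mathcal F_n\big]\ge\Big(1-\frac\rho{2n}\Big)|Z_n|-Cn^{-1-\rho}.$$

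Since $\sum n^{-1-\rho/2}<\infty$, iteration gives

$$E\big[|Z_n|\,\big|\,\mathcal F_{n_1}\big]\ge c''n^{-\rho/2}(|Z_{n_1}|-C)_+$$

for some $c''>0$. Gaussian noise makes $Z_{n_1}$ unbounded. Therefore $n^\rho E|\Delta_n|\to\infty$. $\diamond$

The acceleration in [17] advances the gain only when the residual changes sign. Let $\tau_n$ count the sign changes among the residuals $y_i-g(\hat x_{i-1})$, $2\le i\le n$. The accelerated filter is (4) with gain $a_{1+\tau_n}$.

**Corollary 2.** Let $1\le k<3$, and take the noise and the system from Theorem 2. Let $a_n$ be deterministic, positive and nonincreasing, with $\sum a_n^2<\infty$ and $\limsup na_n>c_*$. Then the accelerated filter satisfies $\limsup n^\rho|\Delta_n|>0$ with probability one. $\diamond$

*Proof.* The gain $a_{1+\tau_n}$ is $\mathcal F_n$-measurable, nonincreasing and at least $a_n$. It suffices to work on the event $\Delta_n\to0$, where the $n$th residual is $w_n+o(1)$. Choose $\theta>0$ such that $\{w_1>\theta\}$ and $\{w_1<-\theta\}$ both have positive probability. The strong law of large numbers, applied to the pairs $(w_{2i},w_{2i+1})$, gives $\liminf\tau_n/n>0$. Hence $\sum a_{1+\tau_n}^2<\infty$, and Theorem 2(a) applies. $\diamond$

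**Remark.** The loss comes from the form of the filter, and another estimator avoids it on (14). Following the recursive regression approach of [1], estimate the initial state by

$$\theta_{n+1}=\theta_n+n^{-1}\big(y_{n+1}-g_{1,n+1}(\theta_n)\big).$$

For $n\ge2$, the mean square error $e_n=E(\theta_n-x_1)^2$ satisfies $e_{n+1}\le(1-(1-\varepsilon)/n)^2e_n+\sigma^2/n^2$. So $g_{1,n}(\theta_n)$ estimates $x_n$ with mean square error $O(1/n)$. $\diamond$

## 6 Conclusion

For scalar systems satisfying B1–B6, the near-translation condition can be replaced by bounded sensitivity and uniform $C^k$ smoothness. The worst-case mean square error of the filter (3) then has order $a_n^{2(k-1)/(k+1)}$ for $1<k\le3$. Below three derivatives, the noise can turn cancelling fluctuations of the dynamics into a systematic drift, which randomly varying truncations and Kesten's acceleration do not remove. The lower bounds hold along subsequences and for nonincreasing gains. Vector systems and nonmonotone gains, such as that of the extended Kalman filter, are not covered.
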